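\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\price}{Price}
\allowdisplaybreaks

\begin{document}

\begin{center}
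{\LARGE The Price of Oracle Access in High-Dimensional\\[4pt]
Regression over Sign-Symmetric Convex Bodies}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Neykov's sparse convexification estimator handles regression over any
sign-symmetric, permutation-invariant convex body $K\subseteq\RR^p$ with
polynomially many evaluations of its Minkowski functional. We determine what
any method must lose when permutation invariance is removed. The design is
standard Gaussian, the noise is Gaussian, and the bodies have aspect ratio at
most $p$. Fix $\gamma\in(0,1)$ and $\delta\in(0,1/10]$, and let
$N\le p^{1-\gamma}$ and $p^{C}\le Q\le e^N$. We compare estimators that use $Q$
evaluations and $(1+\delta)N$ observations with the minimax risk for $N$
observations. In the worst case over sign-symmetric bodies and noise levels,
the best possible ratio is, up to constants,
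\[
\min\Big\{\frac pN,\ \frac{N^2\log p}{\log^2Q}\Big\}.
\]
The lower bound also holds at equal sample sizes and uses no hardness
assumption. For polynomial $Q$ the ratio reaches $p^{2/3}/(\log p)^{1/3}$,
whereas it is $O(\log^2p)$ under permutation invariance. We also show that
extending Neykov's oracle inequality at level $s$ to sign-symmetric bodies
takes $p^{\Omega(s/\sqrt{\log s})}$ evaluations, for $s$ between a large
constant and a small power of $p$.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider the linear model
\[
Y=X\beta+\xi,
\]
with a random design $X\in\RR^{N\times p}$, far fewer observations than
coordinates, and a target $\beta$ that lies in a convex body $K$. When $K$ is
an $\ell_1$ ball, the Lasso \cite{tibshirani} is both tractable and rate
optimal \cite{rwy}. For a general body the minimax rate is described by local
entropy \cite{prasadan}, but the estimators behind that description search
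through exponentially large nets. One would like to know how well one can do
when $K$ can be inspected only a limited number of times, through its Minkowski
functional $\|x\|_K=\inf\{t>0:x\in tK\}$.

Neykov \cite{neykov-fast,neykov} studied this question for bodies that are
invariant under both sign changes and permutations of the coordinates. The
estimator of \cite{neykov} is penalized least squares over the sets
$K^{(s)}=\conv\{v\in K:\|v\|_0\le s\}$. It needs polynomially many evaluations
of $\|\cdot\|_K$, and by \cite[Theorem 2.6]{neykov} it satisfies
\begin{equation}\label{eq:source}
\EE\|\widehat\beta-\beta\|_2^2\lesssim
\min_{1\le s\le p}\big\{\dist^2(\beta,K^{(s)})+\pen_K(s)\big\}.
\end{equation}
Here, with $\sigma$ the noise level and $w_s$ the Gaussian width of $K^{(s)}$,
\[
\pen_K(s)=\sigma w_s\Big(\sqrt{\frac{\log(e+s)}N}+\frac{\log(e+s)}N\Big)
+\frac{w_s^2\log(e+s)}N .
\]
For Gaussian data with $\log p\lesssim N\le p^{1-\gamma}$, this puts the
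estimator within a factor $O(\log^2p)$ of the minimax risk on every such body
(Proposition~\ref{prop:symmetric}).

The two symmetries play different roles in \cite{neykov}. The proof of
\eqref{eq:source} needs only that a vector stays in $K$ when some of its
coordinates are set to zero, and sign symmetry guarantees this. Permutation
invariance is what makes $K^{(s)}$ computable. There is reason to hope that a
better algorithm could do without it: in the Gaussian sequence model,
thresholding loses only a logarithmic factor on sign-symmetric convex bodies,
and it never looks at the body \cite{donoho}.

We show that in high-dimensional regression this hope fails by a polynomial
factor, and we find that factor. Let $\cM_N(K,\sigma)$ be the minimax risk over
$K$ for $N$ observations with standard Gaussian design and Gaussian noise. Let
$\cU_p$ be the class of sign-symmetric convex bodies with
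$p^{-1}B_2^p\subseteq K\subseteq B_2^p$. Up to scaling, it contains all the
bodies considered in \cite{neykov}. Define
\[
\price(n,Q)=\inf_{\widehat\beta}\ \sup_{K\in\cU_p,\ \sigma>0}\
\frac{\sup_{\beta\in K}\EE\|\widehat\beta-\beta\|_2^2}{\cM_N(K,\sigma)},
\]
where $\widehat\beta$ uses $n$ observations and at most $Q$ evaluations of
$\|\cdot\|_K$. Fix $\gamma\in(0,1)$ and $\delta\in(0,1/10]$, and assume that
\begin{equation}\label{eq:regime}
p\ge p_0,\qquad N\le p^{1-\gamma},\qquad p^{C_0}\le Q\le e^N,
\end{equation}
where $p_0$ and $C_0$ are large constants depending on $\gamma$ and $\delta$.
Our main result, which combines Theorems~\ref{thm:upper} and~\ref{thm:lower},
is
\begin{equation}\label{eq:main}
\price\big(\lfloor(1+\delta)N\rfloor,Q\big)\ \asymp\
\Pi:=\min\Big\{\frac pN,\ \frac{N^2\log p}{\log^2Q}\Big\}.
\end{equation}
The additional $\delta N$ observations are needed only for our upper bound.
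The lower bound holds for every $n\le1.1N$, and it holds even if $K$ is known
up to a permutation of the coordinates.

For polynomial $Q$, the price \eqref{eq:main} peaks at
$N\asymp(p\log p)^{1/3}$, where it has order $p^{2/3}/(\log p)^{1/3}$. For
larger $N$ it has order $p/N$, and more queries do not help until $\log Q$
exceeds $N^{3/2}\sqrt{(\log p)/p}$. From there it decreases like
$1/\log^2Q$ and reaches $\log p$ at $Q=e^N$. The hard instances have low noise,
$\sigma^2\asymp1/\Pi$. The same construction at a constant noise level shows
that \eqref{eq:source} itself cannot be extended to $\cU_p$ with polynomially
many queries (Theorem~\ref{thm:oracle}).

The closest earlier lower bounds concern oracle problems without data. Brieden
et al.\ \cite{brieden} hide a long segment in a Euclidean ball to show that
radii are hard to approximate; see \cite{eisenbrand,vempala} for recent lower
bounds in the same model. Goemans et al.\ \cite{goemans} hide a random subset
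in a submodular function. Our bodies follow this tradition and hide a
coordinate cube. The new difficulty is that the queries may depend on $(X,Y)$,
which was generated from the hidden cube and would determine it exactly if
$\sigma$ were zero. We overcome this by combining the second moment calculation
of Reeves, Xu and Zadik \cite{rxz} with an exponential moment bound for
data-dependent weights. Earlier computational lower bounds for sparse
regression, such as \cite{zwj}, rely on complexity assumptions and
ill-conditioned designs. Ours needs neither, but it is a statement about oracle
access.

The matching estimator covers the large coordinates of every point of $K$ by
one of a few small sets, and then runs least squares on those sets. This is the
container idea from combinatorics \cite{kw,bms,st}, implemented by a tree
recursion in the spirit of Littlestone \cite{littlestone}. The analysis uses a
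geometric superposition of packings, as in \cite{dipw}, and a covering argument
for random sections, as in \cite{lpt}.

Section~\ref{sec:defs} fixes notation. Section~\ref{sec:upper} constructs the
estimator and proves the upper bound. Section~\ref{sec:lower} proves the lower
bounds, and Section~\ref{sec:discussion} describes what remains open. Three
proofs are placed in the appendix.

\subsection{Definitions and Notation}\label{sec:defs}

Put $[p]=\{1,\dots,p\}$. For $I\subseteq[p]$, we write $\one_I$ for its
indicator vector, $\RR^I$ for the vectors supported on $I$, and $x_I$ for the
projection of $x$ onto $\RR^I$. The unit $\ell_q$ balls of $\RR^p$ and $\RR^I$
are $B_q^p$ and $B_q^I$. The polar of $K$ is $K^\circ$, and
$w(T)=\EE\sup_{v\in T}\langle g,v\rangle$ with $g$ standard Gaussian. A set is
$\eta$-separated if its points are at Euclidean distance at least $\eta$ from
each other.

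Constants, including those in $\lesssim$ and $\asymp$, depend at most on
$\gamma$ and $\delta$ unless we say otherwise. Condition \eqref{eq:regime}
implies $\Pi\ge\log p$ and $N\ge C_0\log p$. In particular, each failure
probability of the form $Ce^{-cN}$ below is $O(p^{-2})$.

\begin{definition}[Sign symmetry]
A convex body $K$ is sign-symmetric if it is invariant under changing the sign
of any coordinate. By convexity, $x\in K$ and $|y_i|\le|x_i|$ for all $i$ then
imply $y\in K$.
\end{definition}

\begin{definition}[Model and minimax risk]
With $n$ observations, $X\in\RR^{n\times p}$ has independent $N(0,1)$ entries
and $\xi\sim N(0,\sigma^2I_n)$ is independent of $X$. The level $\sigma>0$ is
known. We set
$\cM_N(K,\sigma)=\inf_{\widehat\beta}\sup_{\beta\in K}
\EE\|\widehat\beta-\beta\|_2^2$, where $\widehat\beta$ uses $N$ observations
and may depend on $K$ in any way.
\end{definition}

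\begin{definition}[$Q$-query estimator]
A $Q$-query estimator is a measurable, possibly randomized procedure that sees
$(X,Y,\sigma)$, obtains the exact value of $\|\cdot\|_K$ at no more than $Q$
adaptively chosen points, and returns a vector. Its running time is
unrestricted.
\end{definition}

We will use the matrix deviation inequality \cite{lmpv}. If $G$ is a standard
Gaussian matrix with $m$ rows, $T=-T\subseteq\rho B_2^p$ and $u\ge0$, then with
probability at least $1-2e^{-u^2}$,
\begin{equation}\label{eq:deviation}
\sup_{v\in T}\big|\|Gv\|_2-\sqrt m\|v\|_2\big|\le C\{w(T)+u\rho\},
\end{equation}
where $C$ is an absolute constant.

\section{High-Dimensional Regression with Few Queries}\label{sec:upper}

In this section \eqref{eq:regime} holds, $K\in\cU_p$, and
$n=\lfloor(1+\delta)N\rfloor$. Write $K_I=K\cap\RR^I$. Before looking at the
data, we use the oracle to build a family $\cI$ of subsets of $[p]$, as
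described in Section~\ref{sec:computing}. We then compute two vectors. The
first is any $\widehat\beta_1\in\bigcup_{I\in\cI}K_I$ with
\begin{equation}\label{eq:ls}
\|Y-X\widehat\beta_1\|_2\le\min_{I\in\cI}\ \min_{\nu\in K_I}\|Y-X\nu\|_2
+p^{-2}\|X\|_{\mathrm{op}}.
\end{equation}
The second is the Lasso, which makes no queries:
\[
\widehat\beta_2\in\operatorname*{argmin}_{\nu\in\RR^p}
\Big\{\frac1{2n}\|Y-X\nu\|_2^2+\lambda\|\nu\|_1\Big\},\qquad
\lambda=C_\lambda\sigma\sqrt{\frac{\log p}N}.
\]
We select $\widehat\beta_2$ if
$\|\widehat\beta_1-\widehat\beta_2\|_2\le C_*\sigma$, and $\widehat\beta_1$
otherwise. The estimator $\widehat\beta$ is the Euclidean projection of the
selected vector onto $B_2^p$. The constants $C_\lambda$ and $C_*$ are fixed in
the proof.

\subsection{On computing the estimator}\label{sec:computing}

The basic step takes a set $I\subseteq[p]$ and positive integers $t,d$ with
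$|I|\ge d+t$. It assigns a \emph{height} to each $A\subseteq I$ with $|A|\le t$,
by downward induction on $|A|$. If $|A|=t$, one query gives
\[
\hgt(A)=1/\|\one_A\|_K .
\]
If $|A|<t$, let $\Gamma(A)$ consist of the $d$ indices $i\in I\setminus A$ with
the largest values of $\hgt(A\cup\{i\})$, ties being broken by index, and put
\[
\hgt(A)=\min_{i\in\Gamma(A)}\hgt(A\cup\{i\}).
\]
We call the sets $A\cup\Gamma(A)$ with $|A|<t$ the \emph{$(t,d)$-containers}
of $I$. Each has fewer than $d+t$ elements.

\begin{lemma}[Containers capture large coordinates]\label{lem:container}
For every $x\in K$, the set $S=\{i\in I:|x_i|>\hgt(\emptyset)\}$ lies in a
$(t,d)$-container of $I$.
\end{lemma}

\begin{proof}
Suppose it does not. Starting from $A=\emptyset$, we can then repeatedly add to
$A$ an element of $S\setminus(A\cup\Gamma(A))$, until $|A|=t$. The added
element is never in $\Gamma(A)$, so the height never increases. The final set
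satisfies
\[
1/\|\one_A\|_K\le\hgt(\emptyset)<\min_{i\in A}|x_i| .
\]
This is impossible, since $(\min_{i\in A}|x_i|)\one_A\in K$ by sign symmetry.
\end{proof}

We now define $\cI$. If $\Pi=p/N$, take $\cI=\{[p]\}$. Otherwise write
$q=\log Q$ and $L=\log p$, so that $\Pi=N^2L/q^2<p/N$. For $j\ge0$ let
\[
\ell_j=2^{-j}\log(p/N),\qquad d_j=\lceil Ne^{\ell_j}\rceil,\qquad
t_j=\Big\lceil\frac{q}{100\sqrt{L\ell_j}}\Big\rceil,
\]
and let $J\ge1$ be the first index with $\ell_J\le\log\Pi$. We may assume that
$C_0\ge100$, so the quantity rounded in $t_j$ is at least one. For
$1\le j\le J$ and large $p_0$ we get
\begin{equation}\label{eq:parameters}
\ell_j>\tfrac12\log\Pi\ge32,\qquad
t_j\ell_j\le\frac q{50}\,2^{-j/2}\le N .
\end{equation}
Start from $\cI_0=\{[p]\}$. To obtain $\cI_j$, replace each $I\in\cI_{j-1}$
with $|I|>2d_j$ by its $(t_j,d_j)$-containers, and keep the other members.
Finally let $\cI=\cI_J$.

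\begin{lemma}[Query count]\label{lem:count}
We have $|\cI|\le Q^{1/4}$, and $|I|\le4N\Pi$ for all $I\in\cI$. The estimator
$\widehat\beta$ can be computed with at most $Q$ queries.
\end{lemma}

\begin{proof}
The first two claims are clear if $\Pi=p/N$. Otherwise, since $t_j\le d_j$,
the members of $\cI_j$ have size at most $2d_j$, and $2d_J\le4N\Pi$. Because
$q\le N$, we have
\[
N/t_j\le100NL/q\le100\Pi\le100e^{2\ell_j}.
\]
Hence the number of subsets of size at most $t_j$ of a member of $\cI_{j-1}$ is
at most
\[
(2ed_{j-1}/t_j)^{t_j}\le(400e\cdot e^{4\ell_j})^{t_j}\le e^{5t_j\ell_j}.
\]
By \eqref{eq:parameters}, $\sum_{j=1}^J5t_j\ell_j\le q/4$. Thus
$|\cI|\le Q^{1/4}$, and each of the $J\le p$ stages makes at most $Q^{1/4}$
queries.

The map $\nu\mapsto\|Y-X\nu\|_2/\|X\|_{\mathrm{op}}$ is convex and
$1$-Lipschitz, and $p^{-1}B_2^I\subseteq K_I\subseteq B_2^I$. Such a function
can be minimized over $K_I$, to any inverse polynomial accuracy, with
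$p^{O(1)}$ membership queries \cite[Theorem 4.3.13]{gls}. Dividing the output
$\nu$ by $\max\{1,\|\nu\|_K\}$ makes it exactly feasible and multiplies the
error by at most $O(p)$. So \eqref{eq:ls} is achieved with
$Q^{1/4}p^{O(1)}$ queries in total, which is at most $Q$ for large $C_0$.
\end{proof}

\subsection{Main result and proof}

\begin{theorem}[Upper bound on the price]\label{thm:upper}
Assume \eqref{eq:regime} and let $n=\lfloor(1+\delta)N\rfloor$. For every
$K\in\cU_p$ and $\sigma>0$, the $Q$-query estimator $\widehat\beta$ satisfies
\[
\sup_{\beta\in K}\EE\|\widehat\beta-\beta\|_2^2\le C\,\Pi\,\cM_N(K,\sigma).
\]
\end{theorem}

Throughout the proof we write
\[
\eps^2=\frac{160}{\delta}\,\cM_N(K,\sigma).
\]
The estimator does not need to know this number.

\subsubsection{Entropy control by the minimax risk}

Let $\cH(\rho,\eta)$ be the logarithm of the largest size of an
$\eta$-separated subset of $K\cap\rho B_2^p$, and put $D=\cH(\eps,\eps)$. The
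first bound below says that above the scale $\eps$, the body has dimension
little more than $N$, however small the noise is. The identity
\eqref{eq:chain} in its proof is a smoothed form of the entropy formula for
self-similar measures \cite{fenghu}.

\begin{lemma}[Entropy bound]\label{lem:entropy}
For $\rho\ge\eta\ge\eps$,
\begin{equation}\label{eq:entropy}
\cH(\rho,\eta)\le(1+\delta/4)N\log(8\rho/\eta).
\end{equation}
Moreover, $\cH(\rho,\rho)\le D\le\min\{3N,\,1+N\eps^2/\sigma^2\}$ for all
$\rho\ge\eps$. If $N\eps^2<\sigma^2$, then $K\subseteq\eps B_2^p$.
\end{lemma}

\begin{proof}
In this proof $X$ has $N$ rows. Let $V\subseteq K\cap\rho B_2^p$ be
$\eta$-separated, and let $V_0,V_1,\dots$ be independent and uniform on $V$.
With $\alpha=\eta/(8\rho)$, consider
\[
\beta=(1-\alpha)\sum_{l\ge0}\alpha^lV_l=(1-\alpha)V_0+\alpha\beta^+ .
\]
Here $\beta\in K\cap\rho B_2^p$, and $\beta^+$ has the law of $\beta$ and is
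independent of $V_0$. For $u>0$ and an independent $g\sim N(0,I_N)$, define the
conditional mutual informations
\[
F(u)=\mathrm I(\beta;X\beta+ug\mid X),\qquad
G(u)=\mathrm I(V_0;X\beta+ug\mid X).
\]
The chain rule gives
\begin{equation}\label{eq:chain}
F(u)=G(u)+F(u/\alpha).
\end{equation}
The function $G$ is non-increasing by data processing, and
$F(u)\le\frac N2\log(1+\rho^2/u^2)$ by the Gaussian capacity bound. Iterating
\eqref{eq:chain} yields $mG(\sigma)\le F(\alpha^m\sigma)$ for every $m\ge1$.
Letting $m\to\infty$, and also using $G\le F$, we find
\[
G(\sigma)\le\min\{N\log(1/\alpha),\ N\rho^2/(2\sigma^2)\}.
\]

We have $\|\beta-V_0\|_2\le2\alpha\rho=\eta/4$. Therefore rounding an estimate
to the nearest point of $V$ recovers $V_0$ unless the estimation error is at
least $\eta/4$. By Markov's inequality, the smallest error probability for
$V_0$ is at most $16\cM_N(K,\sigma)/\eta^2\le\delta/10$. Fano's inequality now
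gives
\[
(1-\delta/10)\log|V|\le\log2+\min\{N\log(8\rho/\eta),\ N\rho^2/(2\sigma^2)\}.
\]
Since $N$ is large, this proves \eqref{eq:entropy} and both bounds on $D$.
Shrinking a separated set by the factor $\eps/\rho$ shows that
$\cH(\rho,\rho)\le D$.

Finally, suppose that $N\eps^2<\sigma^2$ and that some $x\in K$ has norm
$\eps$. The laws of the data under $\pm x/2$ have Kullback--Leibler divergence
at most $1/2$, and hence total variation distance at most $1/2$. Le Cam's
two-point bound gives $\cM_N(K,\sigma)\ge\eps^2/16$, contrary to the definition
of $\eps$.
\end{proof}

\subsubsection{Approximation by containers}

The next two proofs use the same observation. Suppose that a random vector with
finite support falls in each open ball of radius $\rho$ centered on its support
with probability at most $e^{-h}$. Then a maximal $\rho$-separated subset of
the support has at least $e^h$ points.

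\begin{lemma}[Small coordinates]\label{lem:clip}
For all $x\in K$ and $b>0$,
\[
\sum_{i=1}^p\min\{x_i^2,b^2\}\le\max\{\eps^2,8Db^2\}.
\]
In particular, $\eps\ge1/p$.
\end{lemma}

\begin{proof}
Let $y_i=\min\{|x_i|,b\}$ and $\rho=\|y\|_2$, and assume $\rho\ge\eps$. Giving
the coordinates of $y$ independent random signs produces a point of $K$ of norm
$\rho$. By Hoeffding's inequality, its distance to a fixed signing of $y$ is
less than $\rho$ with probability
\[
\PP\Big(\sum_i\pm y_i^2>\rho^2/2\Big)
\le\exp\Big(-\frac{\rho^4}{8\sum_iy_i^4}\Big)\le e^{-\rho^2/(8b^2)}.
\]
Hence $\rho^2/(8b^2)\le\cH(\rho,\rho)\le D$. For the last claim take
$b=p^{-3/2}$ and $x=b\one_{[p]}\in K$, and note that $8D\le24N<p$.
\end{proof}

\begin{lemma}[Height of the root]\label{lem:height}
In the basic step of Section~\ref{sec:computing}, suppose that $d\ge Ne^\ell$,
$\ell\ge32$ and $t\ell\le N$. Then
\[
\hgt(\emptyset)\le\frac{5\eps}{t}\sqrt{\frac N\ell}.
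\]
\end{lemma}

\begin{proof}
Let $b=\hgt(\emptyset)$. A \emph{path} starts at $A=\emptyset$ and adds an
element of $\Gamma(A)$ to $A$ until $|A|=t$. Heights do not decrease along a
path, so its final set satisfies $b\one_A\in K$.

Put $m=\lceil16N/(t\ell)\rceil$ and $u=mt$, so that
$16N/\ell\le u\le17N/\ell\le N$. Draw $m$ paths one after another. At each step
choose uniformly among the elements of $\Gamma(A)$ that no path has used yet.
There are always at least $d-u\ge d/2$ of them. The union $U$ of the paths has
$u$ elements. By convexity $(b/m)\one_U\in K$, and this vector has norm
$\rho=bt/\sqrt u$.

Fix a set $U'$ of size $u$. The vectors $(b/m)\one_U$ and $(b/m)\one_{U'}$ are
at distance less than $\rho$ exactly when $|U\cap U'|>u/2$. Each step lands in
$U'$ with conditional probability at most $2u/d$, so
\[
\PP(|U\cap U'|>u/2)\le2^u(2u/d)^{u/2}\le(8e^{-\ell})^{u/2}
\le e^{-u\ell/4}\le e^{-4N}.
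\]
Thus $\cH(\rho,\rho)\ge4N$, and Lemma~\ref{lem:entropy} forces $\rho<\eps$.
That is, $b<\eps\sqrt u/t$.
\end{proof}

These lemmas imply that
\begin{equation}\label{eq:approx}
\text{for every }x\in K\text{ there is }I\in\cI\text{ with }
\|x-x_I\|_2\lesssim\sqrt\Pi\,\eps .
\end{equation}
This is trivial if $\cI=\{[p]\}$. Otherwise, \eqref{eq:parameters} and
Lemma~\ref{lem:height} bound every root height at stage $j$ by
\[
\frac{5\eps}{t_j}\sqrt{\frac N{\ell_j}}\le\frac{500\eps\sqrt{NL}}q
=500\eps\sqrt{\Pi/N}=:b .
\]
Applying Lemma~\ref{lem:container} at each stage, we find $I\in\cI$ that
contains every $i$ with $|x_i|>b$. Lemma~\ref{lem:clip} then gives
$\|x-x_I\|_2^2\le\max\{\eps^2,24Nb^2\}\lesssim\Pi\eps^2$.

\subsubsection{Empirical norm control on a container}

\begin{lemma}[Lower isometry]\label{lem:isometry}
Fix $I\subseteq[p]$ with $|I|\le8N\Pi$. With probability at least $1-3e^{-N}$,
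\[
\|h\|_2\lesssim\frac{\|Xh\|_2}{\sqrt N}+\sqrt\Pi\,\eps
\qquad\text{for all }h\in K_I .
\]
\end{lemma}

\begin{proof}
Let $\eta=\sqrt\Pi\,\eps$ and $T=K_I\cap\eta B_2^p$. Dudley's chaining bound,
stopped at scale $\eps$, together with \eqref{eq:entropy} gives
\[
w(T)\le C\eps\sqrt{|I|}+C\int_\eps^\eta\sqrt{N\log(8\eta/u)}\,du
\le C'\eta\sqrt N,
\]
with absolute constants. By \eqref{eq:deviation}, there is an absolute constant
$C_2$ such that, with probability at least $1-2e^{-N}$,
\begin{equation}\label{eq:residual}
\sup_{v\in T}\|Xv\|_2\le C_2\eta\sqrt N .
\end{equation}

For $\Lambda\ge\max\{1,5C_2\}$, let $V$ be a maximal $\eta$-separated subset of
$\{h\in K_I:\|h\|_2=\Lambda\eta\}$. By \eqref{eq:entropy},
$|V|\le(8\Lambda)^{(1+\delta/4)N}$. Recall that
$\PP(\|g\|_2\le x\sqrt n)\le(x\sqrt e)^n$ for $g\sim N(0,I_n)$, and that
$n\ge(1+\delta/2)N$. Therefore
\[
\PP\big(\exists v\in V:\|Xv\|_2\le3C_2\eta\sqrt N\big)
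\le\big[(8\Lambda)^{1+\delta/4}(5C_2/\Lambda)^{1+\delta/2}\big]^N\le e^{-N},
\]
once $\Lambda$ is large enough in terms of $\delta$.

Work outside the two exceptional events. If $h\in K_I$ has norm $\Lambda\eta$,
choose $v\in V$ within distance $\eta$ of $h$. Then $(h-v)/2\in T$, so
\eqref{eq:residual} yields
\[
\|Xh\|_2\ge C_2\eta\sqrt N=(C_2/\Lambda)\sqrt N\|h\|_2 .
\]
By scaling, $\|Xh\|_2\ge(C_2/\Lambda)\sqrt N\|h\|_2$ holds for all $h\in K_I$
of norm at least $\Lambda\eta$. The remaining $h$ satisfy
$\|h\|_2\le\Lambda\sqrt\Pi\,\eps$.
\end{proof}

\subsubsection{Basic inequality and selection}

When the noise is large, the Lasso suffices. This follows from
Lemma~\ref{lem:clip} and standard theory, and the proof is in the appendix.

\begin{lemma}[Large noise]\label{lem:lasso}
There are absolute constants $C_\lambda$ and $C_3\ge1$ such that, if
$\beta\in K$ and $\sigma^2\ge C_3\eps^2\log p$, then
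$\|\widehat\beta_2-\beta\|_2^2\le C_3\eps^2\log p$ with probability
$1-O(p^{-2})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\beta\in K$ and let $I$ be given by \eqref{eq:approx}. This set does not
depend on the data. With probability $1-O(p^{-2})$ we have
$\|X\|_{\mathrm{op}}\le3\sqrt p$ and
\[
\|Y-X\beta_I\|_2=\|X(\beta-\beta_I)+\xi\|_2
\lesssim\sqrt N(\sqrt\Pi\,\eps+\sigma).
\]
Since $\beta_I\in K_I$ and $\eps\ge1/p$, inequality \eqref{eq:ls} gives the
same bound, up to a constant, for $\|X(\widehat\beta_1-\beta_I)\|_2$.

The vector $(\widehat\beta_1-\beta_I)/2$ lies in $K_{I\cup I'}$ for some
$I'\in\cI$. By Lemma~\ref{lem:count} there are at most $e^{N/4}$ such unions,
each of size at most $8N\Pi$. Lemma~\ref{lem:isometry} and a union bound show
that, with probability $1-O(p^{-2})$,
\begin{equation}\label{eq:first}
\|\widehat\beta_1-\beta\|_2\le C_4(\sqrt\Pi\,\eps+\sigma).
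\end{equation}

Set $C_*=2C_4+1$. Suppose first that $\sigma^2\ge C_3\Pi\eps^2$. As
$\Pi\ge\log p$, Lemma~\ref{lem:lasso} applies and gives
$\|\widehat\beta_2-\beta\|_2^2\le C_3\Pi\eps^2\le\sigma^2$. By
\eqref{eq:first}, $\|\widehat\beta_1-\beta\|_2\le2C_4\sigma$, so
$\widehat\beta_2$ is selected. Suppose next that $\sigma^2<C_3\Pi\eps^2$. The
selected vector is always within $C_*\sigma$ of $\widehat\beta_1$, so its error
is $O(\sqrt\Pi\,\eps)$ by \eqref{eq:first}.

In both cases $\|\widehat\beta-\beta\|_2^2\lesssim\Pi\eps^2$ with probability
$1-O(p^{-2})$. The loss never exceeds $4$, and $p^{-2}\le\eps^2$, so the same
bound holds in expectation.
\end{proof}

\subsection{Comparison with permutation-invariant bodies}

The same lemmas justify the comparison made in the introduction.

\begin{proposition}\label{prop:symmetric}
Let $p\ge p_0$ and $C_0\log p\le N\le p^{1-\gamma}$. If $K\in\cU_p$ is also
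permutation-invariant, then the estimator of \cite{neykov}, with $N$
observations and a large constant tuning parameter, has risk
$O(\log^2p)\,\cM_N(K,\sigma)$ uniformly on $K$.
\end{proposition}

\begin{proof}
The estimator takes values in $K$, so Lemma~\ref{lem:entropy} settles the case
$N\eps^2<\sigma^2$. Otherwise put $m=\min\{N,N\eps^2/\sigma^2\}\ge1$,
$b=\eps/\sqrt m$ and $s=\lceil25m\rceil$. Then $D\le3m$. By
Lemma~\ref{lem:clip}, a point of $K$ has at most $24m<s$ coordinates of size at
least $b$, and its other coordinates have squared norm at most $24\eps^2$.
Hence $\dist^2(\beta,K^{(s)})\le24\eps^2$.

If $x\in K$ is $s$-sparse, averaging $(|x_i|)_i$ over permutations gives a
point of $K$ with $s$ coordinates equal to $\|x\|_1/s$. So $\|x\|_1\le sb$, and
$w_s\lesssim sb\sqrt{\log p}\lesssim\eps\sqrt{m\log p}$. Since $m\le N$ and
$\sigma\sqrt{m/N}\le\eps$, we obtain $\pen_K(s)\lesssim\eps^2\log^2p$. Now
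apply \eqref{eq:source}.
\end{proof}

\section{Optimality}\label{sec:lower}

We hide a coordinate cube behind a permutation-invariant body. For integers
$1\le\tau\le k/16$ with $k\le p$, a radius $r\in[1/p,1/2]$ and a set
$S\subseteq[p]$ of size $k$, define
\begin{equation}\label{eq:bodies}
W=\conv\Big(rB_2^p\ \cup\ \frac2{\sqrt k}(B_\infty^p)^{(\tau)}\Big),\qquad
W_S=\conv\Big(W\ \cup\ \frac1{\sqrt k}B_\infty^S\Big).
\end{equation}
Here $(B_\infty^p)^{(\tau)}$ is the sparse convexification of the cube at level
$\tau$. We have $W\subseteq\frac12B_2^p$ and $W_S\in\cU_p$. The bodies $W_S$
are coordinate permutations of one another, so they share their radii, their
widths $w_s$ and their minimax risk. Revealing these quantities to the
estimator does not affect the arguments below.

The first lemma reduces a query lower bound to a statement about how much
weight the data can place on $S$.

\begin{lemma}[Simulation of the oracle]\label{lem:simulation}
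Let $(S,\beta)$ be random and independent of $(X,\xi)$, with
$\beta\in k^{-1/2}B_\infty^S$ and $\|\beta\|_2^2\ge1/2$. Suppose that every
measurable $z=z(X,Y)\in[0,1]^p$ with $\|z\|_2\le2\tau/(r\sqrt k)$ satisfies
\begin{equation}\label{eq:hit}
\PP\Big(\sum_{i\in S}z_i>\tau\Big)\le\frac1{2(Q+1)} .
\end{equation}
Then every $Q$-query estimator, run with the oracle of $W_S$, has
$\EE\|\widehat\beta-\beta\|_2^2\ge1/8$.
\end{lemma}

\begin{proof}
A vector $y$ lies in $W^\circ$ exactly when $\|y\|_2\le1/r$ and its $\tau$
largest absolute coordinates sum to at most $\sqrt k/2$. Also
\[
W_S^\circ=\{y\in W^\circ:\|y_S\|_1\le\sqrt k\}.
\]
Given $y\in W^\circ$, set $z_i=0$ on those $\tau$ coordinates and
$z_i=2\tau|y_i|/\sqrt k$ elsewhere. Then $z\in[0,1]^p$ and
$\|z\|_2\le2\tau/(r\sqrt k)$. If $y\notin W_S^\circ$, then
$\sum_{i\in S}z_i>\tau$. By \eqref{eq:hit}, any $y(X,Y)\in W^\circ$ therefore
lies outside $W_S^\circ$ with probability at most $1/(2Q+2)$.

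Fix the internal randomness of the estimator and run it with the oracle of $W$.
Its queries $x_1,\dots,x_Q$ and its output $\widetilde\beta$ are functions of
$(X,Y)$. Let $y_j$ be the maximizer of $\langle x_j,\cdot\rangle$ over
$W^\circ$ of least Euclidean norm. Let
$y_0=2\widetilde\beta/\|\widetilde\beta\|_2$, with $y_0=0$ if
$\widetilde\beta=0$. Since $W\subseteq\frac12B_2^p$, we have $y_0\in W^\circ$.

With probability at least $1/2$, all of $y_0,\dots,y_Q$ belong to $W_S^\circ$.
On this event
\[
\|x_j\|_W=\langle x_j,y_j\rangle\le\|x_j\|_{W_S}\le\|x_j\|_W,
\qquad 1\le j\le Q.
\]
By induction on $j$, the run with the oracle of $W_S$ is then identical, and
$\widehat\beta=\widetilde\beta$. Moreover $\langle y_0,\beta\rangle\le1$, so
\[
\|\widetilde\beta-\beta\|_2^2\ge\|\beta\|_2^2-\|\widetilde\beta\|_2
+\|\widetilde\beta\|_2^2\ge\tfrac12-\tfrac14=\tfrac14 . \qedhere
\]
\end{proof}

We next control data-dependent weights when the noise is larger than the
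signal.

\begin{lemma}[Exponential moment on the support]\label{lem:moment}
Let $m\le p/2$. Form $\beta'$ by placing $m$ possibly random nonzero values,
each with square at most $\omega^2/(12m)$, at positions given by an independent
uniformly random injection $[m]\to[p]$. Let $S'$ be its support, and let
$Y=X\beta'+\zeta$, where $X$, $\beta'$ and $\zeta\sim N(0,\omega^2I_n)$ are
independent. If $f=f(X,Y)\in[0,\infty)^p$ always satisfies
$(p^{-1}\sum_if_i^{3/2})^{2/3}\le F$, then
\[
\EE\prod_{i\in S'}(1+f_i)\le\exp\big(2e^{n/(6m)}mF\big).
\]
\end{lemma}

\begin{proof}
Let $i_1,\dots,i_m$ be an independent random ordering of $S'$. The left side
equals
\[
\sum_{j=0}^m\binom mj\EE[f_{i_1}\cdots f_{i_j}].
\]
Fix $j$ and put $A=\{i_1,\dots,i_j\}$. Let $\PP^-$ be the law under which
everything is unchanged except that $Y=X\beta'_{A^c}+\zeta$. Its likelihood
ratio is
\[
R=\frac{d\PP}{d\PP^-}
=\exp\Big(\frac{\langle Y-X\beta'_{A^c},X\beta'_A\rangle}{\omega^2}
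-\frac{\|X\beta'_A\|_2^2}{2\omega^2}\Big).
\]
Integrating first over $\zeta$ and then over $X$ gives
\[
\EE^-R^3=\EE\exp\big(3\|X\beta'_A\|_2^2/\omega^2\big)
=\EE\big(1-6\|\beta'_A\|_2^2/\omega^2\big)^{-n/2}
\le\Big(1-\frac j{2m}\Big)^{-n/2}\le e^{nj/(2m)}.
\]

Under $\PP^-$, given $(X,Y,\beta'_{A^c})$, the tuple $(i_1,\dots,i_j)$ is a
uniform sample without replacement from the coordinates outside
$S'\setminus A$. Each tuple has conditional probability at most $(2/p)^j$.
Hence $\EE^-(f_{i_1}\cdots f_{i_j})^{3/2}\le(2F^{3/2})^j$. By H\"older's
inequality,
\[
\EE[f_{i_1}\cdots f_{i_j}]=\EE^-[Rf_{i_1}\cdots f_{i_j}]
\le\big(2e^{n/(6m)}F\big)^j .
\]
Summing over $j$ gives $(1+2e^{n/(6m)}F)^m$, which proves the claim.
\end{proof}

Our hard instance has very little noise, so Lemma~\ref{lem:moment} does not
apply to it directly. We will apply it to one twentieth of the signal at a time
and let the rest of the signal act as noise.

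Let $k$ be the largest multiple of $40$ not exceeding $0.96N$. For large $N$ we
have $k\ge0.95N$. Draw a uniformly random injection $\iota:[k]\to[p]$ and
independent angles $\phi_l$, uniform on $[\pi/6,\pi/3]$. Define $\beta$, with
support $S=\iota([k])$, by
\begin{equation}\label{eq:prior}
\beta_{\iota(2l-1)}=\frac{\cos\phi_l}{\sqrt k},\qquad
\beta_{\iota(2l)}=\frac{\sin\phi_l}{\sqrt k},\qquad 1\le l\le k/2 .
\end{equation}
Then $\|\beta\|_2^2=1/2$, and $1/(4k)\le\beta_i^2\le3/(4k)$ for $i\in S$. Split
the $k/2$ pairs into $20$ fixed groups of equal size. For a given group, write
$\beta=\beta'+\beta''$, where $\beta'$ consists of the entries in that group.
Note that $\|\beta''\|_2^2=19/40$. The next two lemmas are proved in the
appendix.

\begin{lemma}[The remaining signal acts as noise]\label{lem:second}
Assume \eqref{eq:regime}, $n\le1.1N$ and $k/p\le\sigma^2\le1/4$. Let $\PP$ be
the law of $(\beta',X,Y)$ under the prior \eqref{eq:prior}. Let $\PP'$ be its
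law when instead $Y=X\beta'+\zeta$, with an independent
$\zeta\sim N(0,\omega^2I_n)$ and $\omega^2=19/40+\sigma^2$. Then, for an
absolute constant $C$,
\[
\EE'\Big(\frac{d\PP}{d\PP'}\Big)^2\le3\exp(Ck^2/p).
\]
\end{lemma}

\begin{lemma}[Risk when the body is known]\label{lem:known}
Assume \eqref{eq:regime}, $k\le0.96N$ and $\tau\le2rk/\sqrt{\log p}$. Then
$\cM_N(W_S,r)\le Cr^2$ for an absolute constant $C$.
\end{lemma}

\begin{theorem}[Lower bound on the price]\label{thm:lower}
Assume \eqref{eq:regime}. There are $K\in\cU_p$ and $\sigma>0$ with
\[
\cM_N(K,\sigma)\le C/\Pi
\]
such that every $Q$-query estimator using $n\le1.1N$ observations has
worst-case risk at least $1/8$ on some coordinate permutation of $K$. In
particular, $\price(n,Q)\gtrsim\Pi$.
\end{theorem}

\begin{proof}
Take $k$ as above and, for a large constant $C_1=C_1(\gamma)$, set
\[
\sigma=r=\sqrt{C_1/\Pi},\qquad \tau=\big\lceil rk/\sqrt{\log p}\big\rceil .
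\]
By the definition of $\Pi$,
\begin{equation}\label{eq:r}
r^2\ge C_1k/p,\qquad rk\sqrt{\log p}\ge0.95\sqrt{C_1}\log Q .
\end{equation}
Since $Q\ge p$, the second inequality gives $\tau\le2rk/\sqrt{\log p}$. Since
$\Pi\ge\log p$, we have $r\le1/2$ and $\tau\le k/16$ for large $p_0$. So the
bodies \eqref{eq:bodies} are defined, and Lemma~\ref{lem:known} gives the bound
on their minimax risk. By Lemma~\ref{lem:simulation}, it remains to verify
\eqref{eq:hit} for the prior \eqref{eq:prior}.

Let $z$ be as in that lemma. Then $\|z\|_2/\sqrt p\le\theta$, where
$\theta=2\tau/(r\sqrt{kp})$ satisfies
\[
\theta\le4\sqrt{\frac{k}{p\log p}}\le p^{-\gamma/2},\qquad
k\theta\le\frac{2\tau}{\sqrt{C_1}} .
\]
Put $\kappa=(\gamma/7)\log p$ and $f_i=e^{\kappa z_i}-1$. Then
$f_i\le2\kappa z_i+p^{\gamma/7}\one\{z_i>1/\kappa\}$, and at most
$p(\kappa\theta)^2$ coordinates of $z$ exceed $1/\kappa$. For large $p_0$ it
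follows that
\[
\Big(\frac1p\sum_if_i^{3/2}\Big)^{2/3}
\le2\kappa\theta+p^{\gamma/7}(\kappa\theta)^{4/3}\le3\kappa\theta .
\]

Fix one of the $20$ groups and let $S'$ be its support. Under $\PP'$,
Lemma~\ref{lem:moment} applies with $m=k/20$, because
$3/(4k)\le(19/40)/(12m)$. Also $n/(6m)\le4$. Markov's inequality gives, for
large $C_1$,
\[
\PP'\Big(\sum_{i\in S'}z_i>\frac\tau{20}\Big)
\le\exp\Big(-\frac{\kappa\tau}{20}+6e^4m\kappa\theta\Big)
\le e^{-\kappa\tau/40}.
\]
We transfer this to $\PP$ using the Cauchy--Schwarz inequality and
Lemma~\ref{lem:second}, noting that $k^2/p\le kr\le\tau\sqrt{\log p}$. A union
bound over the groups yields
\[
\PP\Big(\sum_{i\in S}z_i>\tau\Big)
\le20\sqrt3\exp\Big(C\tau\sqrt{\log p}-\frac{\kappa\tau}{80}\Big)
\le e^{-\kappa\tau/100}
\]
for large $p_0$. By \eqref{eq:r}, $\kappa\tau\ge(\gamma/8)\sqrt{C_1}\log Q$.
For large $C_1$ the probability is therefore at most
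$Q^{-2}\le1/(2Q+2)$.
\end{proof}

\begin{remark}[Larger samples]\label{rem:oversampling}
A constant factor more data does not remove the gap. For fixed $a\ge1$ and
$n\le aN$, with constants that may also depend on $a$,
\[
\price(n,Q)\gtrsim\min\big\{\Pi,\ (p/N)^{1/(10a)}\big\}.
\]
To see this, replace $\Pi$ by this minimum in the definition of $r$. Then
\eqref{eq:r} still holds, $r$ still tends to zero, and $e^4$ becomes $e^{4a}$.
The required version of Lemma~\ref{lem:second} is given at the end of its
proof.
\end{remark}

Finally we return to the oracle inequality \eqref{eq:source}. For a
sign-symmetric body, the support function of $K^{(s)}$ can be computed by going
through all $\binom ps$ supports. Any estimator that achieves
\eqref{eq:source} needs almost as large an exponent.

\begin{theorem}[Cost of the oracle inequality]\label{thm:oracle}
For every $B\ge1$ there are $c,s_0,p_1>0$, depending only on $B$, with the
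following property. Let $p\ge p_1$, $s_0\le s\le p^c$,
$N=\lfloor\frac12s\log p\rfloor$ and $\sigma^2=12$. For every estimator using
$N$ observations and at most $p^{cs/\sqrt{\log s}}$ queries, there are
$K\in\cU_p$ and an $s$-sparse $\beta\in K$ with
\[
\EE\|\widehat\beta-\beta\|_2^2>B\pen_K(s).
\]
\end{theorem}

\begin{proof}
Let $c\le1/320$. Use \eqref{eq:bodies} with $k=s$, $r=1/\sqrt{\log p}$ and
$\tau=\lceil10cs/\sqrt{\log s}\rceil$. For large $s_0$ we have
$\tau\le20cs/\sqrt{\log s}\le s/16$, and the number of queries is
$Q\le p^{\tau/10}$. Let $S$ be a uniformly random set of size $s$, and let
$\beta=s^{-1/2}\one_S$.

If $z$ is as in Lemma~\ref{lem:simulation}, then $\|z\|_2\le\sqrt{s\log p}$.
By convexity, $f_i=p^{z_i/8}-1\le p^{1/8}z_i$. Lemma~\ref{lem:moment}, with
$m=s$ and $\omega^2=12$, gives
\[
\EE\,p^{\sum_{i\in S}z_i/8}
\le\exp\Big(2p^{1/12}\,s\,p^{1/8}\sqrt{\frac{s\log p}{p}}\Big)\le e
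\]
for large $p$, because $s\le p^{1/6}$. The probability in \eqref{eq:hit} is
thus at most $ep^{-\tau/8}\le1/(2Q+2)$. By Lemma~\ref{lem:simulation}, there is
$S$ for which the risk at $s^{-1/2}\one_S$, with $K=W_S$, is at least $1/8$.

For an $s$-sparse $v\in W_S$ with support $T$, we have
$\langle g,v\rangle=\langle g_T,v\rangle$. Bounding the support function of
each of the three sets in \eqref{eq:bodies} at $g_T$ shows that
\[
\langle g,v\rangle\le\Big(r\sqrt s+\frac{2\tau}{\sqrt s}\Big)\|g\|_\infty
+\frac{\|g_S\|_1}{\sqrt s}.
\]
Hence $w_s\le C(\sqrt s+\tau\sqrt{(\log p)/s})$, and
\[
w_s\sqrt{\frac{\log(e+s)}N}
\le C'\Big(\sqrt{\frac{\log s}{\log p}}+\frac{\tau\sqrt{\log s}}s\Big)
\le C'(\sqrt c+20c),
\]
with absolute constants. Since $\log(e+s)\le N$, a sufficiently small $c=c(B)$
makes $B\pen_K(s)<1/8$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Permutation invariance enters the sparse convexification method as a
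computational device, and our results show that no other algorithm can replace
it. Under sign symmetry alone, polynomially many queries give neither the
oracle inequality \eqref{eq:source} nor a polylogarithmic approximation of the
minimax risk. Formula \eqref{eq:main} quantifies the loss up to constants in
the range \eqref{eq:regime}. The polynomial loss is specific to low noise: by
Lemma~\ref{lem:lasso}, the Lasso loses only $O(\log p)$ once $\sigma^2$ exceeds
a large multiple of $\cM_N(K,\sigma)\log p$.

Several cases are not settled here. We have no matching upper bound at exactly
$n=N$. When $n/N$ is a large constant, we do not know the best exponent in
Remark~\ref{rem:oversampling}. We also do not treat $N=p^{1-o(1)}$ or $Q>e^N$.
The lower bounds apply to any class of designs that contains the standard
Gaussian one, but the upper bound is proved only for that design.

\appendix

\section{Supplemental Proofs}

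\begin{proof}[Proof of Lemma~\ref{lem:lasso}]
Let $b=\sigma/\sqrt N$, $S=\{i:|\beta_i|>b\}$ and $u=\beta_{S^c}$. We claim
that
\begin{equation}\label{eq:headtail}
|S|b^2+\|u\|_2^2\le16\eps^2 .
\end{equation}
If $b>\eps$, then $\|\beta\|_2\le\eps$ by Lemma~\ref{lem:entropy}, so $S$ is
empty and the claim holds. If $b\le\eps$, then $D\le2\eps^2/b^2$, and the claim
follows from Lemma~\ref{lem:clip}. In particular, for large $C_3$ we have
$\|u\|_2\le\sigma$ and $|S|\log p\le16N/C_3$.

Write $Y=X\beta_S+\xi'$ with $\xi'=Xu+\xi$. The $j$th coordinate of
$X^\top\xi'/n$ is an average of $n$ independent variables with mean $u_j$ and
sub-exponential norm $O(\sigma)$. Since $|u_j|\le b$ and $n\ge\log p$,
Bernstein's inequality gives $\|X^\top\xi'/n\|_\infty\le\lambda/2$ with
probability $1-O(p^{-2})$, for a large absolute constant $C_\lambda$.

By \cite[Theorem 7.16]{wainwright}, with probability $1-O(e^{-n/32})$,
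\[
\frac{\|Xv\|_2^2}n\ge c_1\|v\|_2^2-c_2\frac{\log p}n\|v\|_1^2
\qquad\text{for all }v,
\]
where $c_1,c_2>0$ are absolute. For large $C_3$ this implies
$\|Xv\|_2^2/n\ge(c_1/2)\|v\|_2^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$. Under
this restricted eigenvalue condition and the bound on $X^\top\xi'$,
\cite[Theorem 7.13(a)]{wainwright} gives
\[
\|\widehat\beta_2-\beta_S\|_2\le(6/c_1)\lambda\sqrt{|S|}.
\]
When $S$ is empty this says $\widehat\beta_2=0$, which holds because
$\|X^\top Y/n\|_\infty<\lambda$. By \eqref{eq:headtail}, we conclude that
$\|\widehat\beta_2-\beta\|_2^2\le C\eps^2\log p$, with $C$ absolute and
independent of $C_3$. It remains to take $C_3\ge C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
We first recall the second moment formula used in \cite{rxz}. Condition on
$\beta'$ and subtract $X\beta'$ from $Y$. For one observation $(x,y)$ and a
fixed value $v$ of $\beta''$, Mehler's formula expresses the likelihood ratio
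as
\[
\sum_{j\ge0}(\|v\|_2/\omega)^j\,
H_j(\langle x,v\rangle/\|v\|_2)\,H_j(y/\omega),
\]
where the $H_j$ are the orthonormal Hermite polynomials. Under $\PP'$, the
ratios for $v$ and $\widetilde v$ have inner product
$\sum_j(\langle v,\widetilde v\rangle/\omega^2)^j$. Now let $v,\widetilde v$ be
conditionally independent copies of $\beta''$ given $\beta'$, and put
$\Delta=\|v-\widetilde v\|_2^2$. Since $\omega\le1$,
\[
\EE'\Big(\frac{d\PP}{d\PP'}\Big)^2=\EE Z,\qquad
Z=\Big(1-\frac{\langle v,\widetilde v\rangle}{\omega^2}\Big)^{-n}
\le\Big(\sigma^2+\frac\Delta2\Big)^{-n}.
\]

Let $\mu=p/k\ge p^\gamma$, which we may take as large as needed. Condition on
$\beta'$ and $v$, and expose the positions of $\widetilde v$ one at a time.
Each falls in the support of $v$ with conditional probability at most
$k/(p-k)\le2/\mu$. So the number $U$ of common positions is stochastically
dominated by a $\mathrm{Bin}(k,2/\mu)$ variable. We bound $\EE Z$ on three
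events that cover the sample space.

\emph{Small overlap: $U\le k/4$.} Here
$0\le\langle v,\widetilde v\rangle/\omega^2\le2U/k\le1/2$, so
$Z\le e^{4Un/k}\le e^{5U}$. The contribution is at most $\exp(2e^5k^2/p)$.

\emph{Large overlap and distant vectors: $U>k/4$ and $\Delta>\mu^{-1/10}$.} The
contribution is at most
\[
(2\mu^{1/10})^n\cdot2^k(2/\mu)^{k/4}.
\]
As $n\le1.2k$, this is at most $1$ for large $\mu$.

\emph{Close vectors: $\Delta\le\mu^{-1/10}$.} The vector $\widetilde v$ consists
of $19k/40\ge0.45N$ pairs. If its $l$th pair occupies positions $i$ and $i'$,
let
\[
\Delta_l=k\{(\widetilde v_i-v_i)^2+(\widetilde v_{i'}-v_{i'})^2\},
\qquad\text{so that}\quad\sum_l\Delta_l\le k\Delta .
\]
If either position is outside the support of $v$, then $\Delta_l\ge1/4$. Given
the earlier pairs, both positions are inside it with probability at most
$4/\mu^2$. The cosine of the new angle is independent of the positions and has
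density at most $4$. Hence, for $0<u\le2\mu^{-1/10}$ and large $\mu$,
\[
\EE\big[e^{-\Delta_l/u}\mid\beta',v,\text{earlier pairs}\big]
\le e^{-1/(4u)}+\frac{16\sqrt{\pi u}}{\mu^2}\le\frac{30\sqrt u}{\mu^2}<1 .
\]
Markov's inequality gives
\[
\PP(\Delta\le u)\le e^k\big(30\sqrt u/\mu^2\big)^{0.45N}.
\]
Use this for $u_j=2^j/\mu$, from $j=0$ to the first index with
$u_j\ge\mu^{-1/10}$. If $j$ is the least index with $\Delta\le u_j$, then
$\sigma^2+\Delta/2\ge u_j/4$; for $j=0$ this uses $\sigma^2\ge1/\mu$. Level $j$
therefore contributes at most
\[
(4/u_j)^{1.1N}e^k\big(30\sqrt{u_j}/\mu^2\big)^{0.45N}
\le C^Nu_j^{-0.875N}\mu^{-0.9N}\le\big(C\mu^{-1/40}\big)^N .
\]
There are $O(\log\mu)$ levels, so their total is at most $1$ for large $\mu$.
Adding the three contributions proves the lemma.

In the setting of Remark~\ref{rem:oversampling} we have $n\le aN$ and
$\sigma^2\ge\mu^{-1/(10a)}$. The event $U\le k/4$ then contributes at most
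$\exp(2e^{5a}k^2/p)$. On its complement $Z\le\sigma^{-2n}\le\mu^{N/10}$, which
contributes at most $\mu^{N/10}2^k(2/\mu)^{k/4}\le1$. So the lemma holds there
with $C$ depending on $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:known}]
Let $\varrho=2\tau/\sqrt k$, so that $\varrho\sqrt{\log p}\le4r\sqrt N$. With
$T=k^{-1/2}B_\infty^S+\varrho B_1^p$ we have $W_S\subseteq T+rB_2^p$. Let
$\widetilde\beta$ minimize $\|Y-X\nu\|_2$ over $\nu\in T$. Write $\beta=x+u$
with $x\in T$ and $\|u\|_2\le r$, and put $h=\widetilde\beta-x$. Then
$\|h_{S^c}\|_1\le2\varrho$. Since $\sigma=r$, with probability $1-O(p^{-2})$,
\[
\|Xh\|_2\le2\|Xu+\xi\|_2\le Cr\sqrt N .
\]

Let $X_S$ be the submatrix of columns in $S$, and let $P$ be the orthogonal
projection onto the complement of its range. Given $X_S$, the matrix
$PX_{S^c}$ is standard Gaussian with $N-k\ge0.04N$ rows, in an orthonormal
basis of that complement. Apply \eqref{eq:deviation} to this matrix and to $X$,
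on the set $2\varrho B_1^{S^c}$. With probability $1-O(p^{-2})$,
\[
\sqrt{N-k}\,\|h_{S^c}\|_2\le\|PXh_{S^c}\|_2+Cr\sqrt N,\qquad
\|Xh_{S^c}\|_2\le\sqrt N\|h_{S^c}\|_2+Cr\sqrt N .
\]
Since $PXh_{S^c}=PXh$, the first inequality gives $\|h_{S^c}\|_2\le Cr$. The
second then gives $\|Xh_S\|_2\le Cr\sqrt N$.

By \cite[Theorem 6.1]{wainwright}, the least singular value of $X_S$ is at
least $0.99\sqrt N-\sqrt k\ge0.01\sqrt N$ with probability at least
$1-e^{-cN}$. Hence $\|h_S\|_2\le Cr$, and so
$\|\widetilde\beta-\beta\|_2\le Cr$ with probability $1-O(p^{-2})$. Projecting
$\widetilde\beta$ onto $B_2^p$ does not increase the loss and bounds it by $4$.
As $r\ge1/p$, the resulting estimator has risk at most $Cr^2$.
\end{proof}

\end{document}
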